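# A Dimension-Free Helly Theorem for Random Polytope Descriptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a random polytope descriptor can be trimmed before it becomes empty. The answer comes from a Helly theorem without dimension. Given one halfspace for each direction in $\mathbb R^d$, such that any $k$ of them meet, some point lies in all but a fraction $k^{-(1/2-o(1))k}$ of them, and $d\cdot k^{(1/2-o(1))k}$ random ones are likely to meet. The constant $1/2$ is optimal in both statements. The proof rests on an exact version of Carathéodory's theorem in which entropy takes the place of dimension.

## 1. Introduction

We want to find out when a random polytope descriptor contains a point at all. These polyhedra were introduced by Joswig, Kaluba and Ruff [12] to summarize a set $X$ of $n$ points in $\mathbb R^d$. One draws $m$ random directions and, in each direction, cuts at the $\ell$-th most extreme point of $X$. New data are then scored by their scaling distance with respect to a central point of the descriptor. It is observed in [12] that the sample mean may be cut off once $\ell>1$, and other rules for placing the cuts are suggested. How much can be cut before no candidate for the central point is left?

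There is a classical answer. By Helly's theorem, finitely many halfspaces in $\mathbb R^d$ meet if any $d+1$ of them do. Hence $\ell=\lceil n/(d+1)\rceil$ is always safe, as in Rado's centerpoint theorem [15]. This guarantee deteriorates with the dimension, and it ignores that the directions are random. We show that, for random directions and $m/d\to\infty$, the role of the Helly number $d+1$ passes to
$$(1+o(1))\,\min\Bigl\{\,d+1,\ \frac{2\log(m/d)}{\log\log(m/d)}\,\Bigr\}.$$
This holds for every rule of placing the cuts which is fixed before the directions are drawn. In particular, with a bounded number of directions per dimension, a constant fraction of any data set can be trimmed in each direction.

Convexity theorems without dimension form an active line of research, initiated systematically by Adiprasito, Bárány, Mustafa and Terpai [1]; see Ivanov and Kadets [11] for recent results. Those theorems are approximate in the metric sense. For instance, their Helly theorem produces a point which is close to all the sets but need not lie in any of them. We ask for exact containment, and instead give up a small set of directions. Exact statements about sets of large Gaussian measure are the subject of Talagrand's convexity problem [16]; see Hua, Song and Tudose [10]. The sets which matter for us have very small measure.

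The trimmed descriptors are the superlevel sets of the random Tukey depth of Dyckerhoff [5] and of Cuesta-Albertos and Nieto-Reyes [4]. Briend, Lugosi and Oliveira [3] analyze this depth in high dimensions for isotropic log-concave distributions. We make no assumption on the data. The rate $k^{-(1/2-o(1))k}$ is familiar from the bound of Karasev, Kynčl, Paták, Patáková and Tancer [13] on the smallest solid angle of a $k$-simplex, and the solid angles of a regular simplex provide our extremal example.

Our main technical contribution is Theorem 2.2. It writes the mean of a measure as a convex combination of few points of its support, where the number of points depends only on the relative entropy from a Gaussian. The proof borrows three ideas. Shrinking a measure by linear tilts comes from Eldan's stochastic localization [6]. Localizing by passing to an extremal measure is the approach of Fradelizi and Guédon [7]. Analyzing the minimizer of an entropy functional of several distributions is in the spirit of Gowers, Green, Manners and Tao [9].

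Section 2 contains this theorem and the two Helly theorems which follow from it, Theorems 2.5 and 2.6. In Section 3 we show that their exponents are optimal, and we obtain the trimming threshold as Corollary 3.2. Some open questions are collected at the end.

## 2. Halfspaces, Entropy, and Randomization

Throughout, $d\ge2$, and logarithms are natural. We write $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$ and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. A measure is *centered* if its mean is the origin.

### 2.1. Consistent offsets

An *offset function* is a bounded Borel function $h:\mathbb S^{d-1}\to\mathbb R$, which we extend positively homogeneously to $\mathbb R^d$. It defines the halfspaces
$$H_y=\{v\in\mathbb R^d \mid \langle v,y\rangle\le h(y)\}.$$
We let $Q_m(h)$ be the intersection of the halfspaces $H_y$ for $m$ independent directions $y$ with distribution $\sigma$.

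**Definition 2.1.** An offset function is *$k$-consistent* if any $k$ of its halfspaces have a common point.

The main example is $h(y)=\ell\text{-max}_{x\in X}\langle x,y\rangle$, the $\ell$-th largest scalar product. Then $Q_m(h)$ is the random polytope descriptor $\operatorname{RPD}_{m,\ell}(X)$ of [12]. Each $H_y$ misses at most $\ell-1$ of the $n$ points. So this offset function is $k$-consistent whenever $k(\ell-1)<n$, that is, whenever $\ell\le\lceil n/k\rceil$.

*Remark 1.* Halfspaces with linearly independent normals always meet. For $k\le d$, consistency therefore restricts only a null set of $k$-tuples of directions. Almost surely none of these tuples occurs in the sample which defines $Q_m(h)$.

### 2.2. Carathéodory's theorem with entropy

By the Farkas lemma, halfspaces $H_{y_1},\dots,H_{y_N}$ fail to meet if and only if some convex combination satisfies $\sum\beta_ay_a=0$ and $\sum\beta_ah(y_a)<0$. A centered measure $\nu$ with $\int h\,d\nu<0$ is a diffuse certificate of the same kind. We will turn a diffuse certificate into a short one.

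Let $\mu$ be a probability measure with density $f$ and finite covariance matrix $\Sigma(\mu)$. Its entropy is $\operatorname{Ent}(\mu)=-\int f\log f$, and its *negentropy* is
$$J(\mu)=\tfrac12\log\det\bigl(2\pi e\,\Sigma(\mu)\bigr)-\operatorname{Ent}(\mu).$$
If there is no density, we set $\operatorname{Ent}(\mu)=-\infty$ and $J(\mu)=\infty$. The negentropy is affinely invariant, and it is the smallest relative entropy of $\mu$ with respect to a Gaussian measure. In particular,
$$0\le J(\mu)\le D(\mu\|\gamma):=\int\log\frac{d\mu}{d\gamma}\,d\mu .$$
We also use the standard fact that $-\operatorname{Ent}$ is weakly lower semicontinuous on the probability measures on a compact set.

**Theorem 2.2.** *Let $\nu$ be a centered probability measure on a Borel set $A\subset\mathbb R^d$, with $J(\nu)<\infty$. Let $\psi:A\to\mathbb R$ be an integrable Borel function with $\int\psi\,d\nu<0$. Then, for every integer $r\ge21$, there are*
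$$N\ \le\ 2r+2+\frac{2J(\nu)}{\log r-3}$$
*points $y_1,\dots,y_N\in A$ and weights $\beta_a\ge0$ of sum one such that $\sum\beta_ay_a=0$ and $\sum\beta_a\psi(y_a)<0$.*

The plan is to shrink $r$ copies of $\nu$ while their means keep adding up to zero. All copies are compared with one common Gaussian shape. Each direction in which a copy fails to shrink is charged about $r\log r$, out of a budget of $2rJ(\nu)$.

*Proof.* **Step 1: Reduction to a compact set.** By Lusin's theorem there are compact sets $B_1\subset B_2\subset\dots\subset A$, with $\nu(B_1)>0$ and $\nu(B_t)\to1$, on each of which $\psi$ is continuous. The constant and the coordinate functions are linearly independent in $L^2(B_1,\nu)$. So there are affine functions $\alpha_t\to0$ such that
$$\nu_t=(\mathbf 1_{B_t}+\alpha_t\mathbf 1_{B_1})\,\nu$$
has mass one and is centered. For large $t$ this is a probability measure. Dominated convergence gives $J(\nu_t)\to J(\nu)$ and $\int\psi\,d\nu_t\to\int\psi\,d\nu$.

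Since $N$ is an integer, it suffices to treat $\nu_t$ for large $t$. After scaling, we may thus assume that $A$ is a compact subset of the unit ball and that $\psi$ is continuous.

**Step 2: The functional.** Put $T=r\log r-2r>1$, and define
$$G(x)=\begin{cases}x-1&\text{if }x\le T,\\ T-1+\log(x/T)&\text{if }x>T,\end{cases}\qquad \phi(x)=\begin{cases}x&\text{if }x\le T,\\ 1&\text{if }x>T.\end{cases}$$
The function $G$ is increasing and concave, with supergradient $\phi(x)/x$ at $x>0$. For positive definite matrices $\Gamma,\Gamma'$ we have Klein's inequality
$$\operatorname{tr}G(\Gamma')\ \le\ \operatorname{tr}G(\Gamma)+\operatorname{tr}\bigl(\phi(\Gamma)\Gamma^{-1}(\Gamma'-\Gamma)\bigr).\tag{1}$$
Indeed, in an eigenbasis of $\Gamma$, Jensen's inequality gives $\operatorname{tr}G(\Gamma')\le\sum_aG(\Gamma'_{aa})$, and each term is bounded by the supporting line at $\Gamma_{aa}$. The function $g(x)=G(x)-\log x$ satisfies
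$$g(x)\ge(-1-\log x)_+\ \text{ for }x>0,\qquad g(x)=T-1-\log T\ge r(\log r-3)\ \text{ for }x\ge T.\tag{2}$$

Call a tuple $(\mu_1,\dots,\mu_r)$ of probability measures on $A$ *admissible* if its average is centered and gives $\psi$ the integral $\int\psi\,d\nu$. The admissible tuples form a weakly compact set. For such a tuple and a positive definite matrix $M$, write $\Sigma_i=\Sigma(\mu_i)$ and $\Gamma_i=M^{1/2}\Sigma_iM^{1/2}$, and let
$$\begin{aligned}\mathcal E&=\sum_{i=1}^r\bigl(2J(\mu_i)+\operatorname{tr}g(\Gamma_i)\bigr)\\ &=\sum_{i=1}^r\bigl(\operatorname{tr}G(\Gamma_i)-\log\det M-2\operatorname{Ent}(\mu_i)+d\log(2\pi e)\bigr).\end{aligned}\tag{3}$$
For $0<\eta\le1/2$ and $\delta=\eta^2$ we minimize
$$\mathcal F=\mathcal E+\delta\log\det M+\eta\sum_i\operatorname{tr}\Sigma_i$$
over all admissible tuples and all $M$. Below, the constants in $O(\eta)$ may depend on $\nu$, $d$ and $r$.

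The choice $\mu_i=\nu$ and $M=\Sigma(\nu)^{-1}$ gives $\mathcal F=2rJ(\nu)+O(\eta)$. On the other hand, $\Sigma_1\preceq I$, and thus $\Gamma_1\preceq M$. If $\omega_1,\dots,\omega_d$ are the eigenvalues of $M$, then (2) yields
$$\mathcal F\ \ge\ \sum_a\bigl((-1-\log\omega_a)_++\delta\log\omega_a\bigr).$$
Each summand is at least $-\delta$. It tends to infinity as $\omega_a\to\infty$, and also, uniformly in $\eta$, as $\omega_a\to0$. By the second line of (3), $\mathcal F$ is lower semicontinuous. So a minimizer exists, and we fix one for each $\eta$.

The eigenvalues of its matrix $M$ are bounded away from zero uniformly in $\eta$. Therefore
$$\mathcal E\le2rJ(\nu)+O(\eta).$$
By (2) this has two consequences. First, all eigenvalues of all $\Gamma_i$ are at least some $\kappa\in(0,1]$ which does not depend on $\eta$. Second, let $q$ be the total number of eigenvalues of $\Gamma_1,\dots,\Gamma_r$ which exceed $T$. As $q$ is an integer, for small $\eta$ we have
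$$q\ \le\ \frac{2J(\nu)}{\log r-3}.\tag{4}$$

**Step 3: Varying the matrix.** Put $\Phi_i=\phi(\Gamma_i)\succeq\kappa I$ and $\rho=r-\delta$. Replace $M$ by $M^{1/2}(I+S)M^{1/2}$, where $S\succ-I$ is symmetric. The new $\Gamma_i$ has the same eigenvalues as $\Gamma_i+\Gamma_i^{1/2}S\Gamma_i^{1/2}$. By (1), the term $\operatorname{tr}G(\Gamma_i)$ grows by at most $\operatorname{tr}(\Phi_iS)$. Minimality gives
$$0\le\sum_i\operatorname{tr}(\Phi_iS)-\rho\log\det(I+S),$$
and differentiating at $S=0$ shows
$$\Phi_1+\dots+\Phi_r=\rho I.\tag{5}$$

We claim that *all eigenvalues of each $\Phi_i$ are less than $\rho-2$.* Suppose that $x\ge\rho-2$ is one. Since $x>1$, it is an eigenvalue of $\Gamma_i$, and $x\le T$. Take a unit eigenvector $v$, and let $S=(r-1)vv^\top$. The term $\operatorname{tr}G(\Gamma_i)$ grows by exactly $G(rx)-G(x)$, which is at most $T+\log r-x$. By (5), the corresponding terms for the other indices together grow by at most $(r-1)(\rho-x)\le2(r-1)$. As $\rho\ge r-1$ and $x\ge r-3$, the change of $\mathcal F$ is at most
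$$T+\log r-(r-3)+2(r-1)-(r-1)\log r\ =\ 2\log r+1-r\ <\ 0.$$
This contradicts minimality.

**Step 4: Varying the measures.** Let $a_i$ be the mean of $\mu_i$. Given $\xi_1,\dots,\xi_r\in\mathbb R^d$, put
$$w_i(y)=\langle\Gamma_i^{-1}\xi_i,\,M^{1/2}(y-a_i)\rangle,\qquad \mu_i^t=(1+tw_i)\,\mu_i .$$
For small $|t|$ this is a probability measure with mean $a_i+tM^{-1/2}\xi_i$. The new tuple is admissible if $\sum\xi_i=0$ and
$$\sum_i\int\psi\,w_i\,d\mu_i=0.\tag{6}$$
Note that (6) is a single homogeneous linear equation in $(\xi_1,\dots,\xi_r)$.

The tilt changes $\Gamma_i$ into $\Gamma_i+tL_i-t^2\xi_i\xi_i^\top$, for some symmetric matrix $L_i$. It changes $-2\operatorname{Ent}(\mu_i)$ by a term linear in $t$ plus
$$2\int(1+tw_i)\log(1+tw_i)\,d\mu_i\ =\ t^2\,\xi_i^\top\Gamma_i^{-1}\xi_i+o(t^2).$$
By (1), the average of the changes of $\mathcal F$ at $t$ and at $-t$ is at most
$$t^2\sum_i\xi_i^\top\bigl(\Gamma_i^{-1}-\Phi_i\Gamma_i^{-1}-\eta M^{-1}\bigr)\xi_i+o(t^2).$$
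This average is nonnegative, and $(1-\phi(x))/x=1/\phi(x)-1$ for all $x>0$. So, whenever $\sum\xi_i=0$ and (6) holds,
$$\sum_i\xi_i^\top(\Phi_i^{-1}-I)\,\xi_i\ \ge\ \eta\sum_i\xi_i^\top M^{-1}\xi_i .\tag{7}$$

**Step 5: Almost all directions collapse.** Fix $i$. For $v\in\mathbb R^d$ let $\xi_i=(\rho I-\Phi_i)v$, and let $\xi_j=-\Phi_jv$ for $j\ne i$. By (5) these vectors add up to zero. Moreover,
$$\sum_{j\ne i}\xi_j^\top\Phi_j^{-1}\xi_j=v^\top(\rho I-\Phi_i)v,\qquad \sum_{j\ne i}\|\xi_j\|^2\ge\frac{\|\xi_i\|^2}{r-1}.$$
Hence the left side of (7) is at most $v^\top\chi(\Phi_i)v$, where
$$\chi(x)=(\rho-x)^2\Bigl(\frac1x+\frac1{\rho-x}-\frac r{r-1}\Bigr).$$
For $0<x<\rho$ we have $\chi(x)<0$ if and only if $x(\rho-x)>\rho-1+\delta/r$. This holds at $x=1+\delta$ and at $x=\rho-2$, and so, by concavity, in between.

Suppose that $\Phi_i$ had two eigenvalues in $[1+\delta,\rho-2]$, counted with multiplicity. Then some nonzero $v$ in the span of two corresponding eigenvectors would satisfy (6), contradicting (7). In view of Step 3, each $\Phi_i$ therefore has at most one eigenvalue which is at least $1+\delta$.

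Let $v$ be a unit vector orthogonal to these at most $r$ exceptional eigenvectors. Then $v^\top\Phi_jv\le1+\delta$ for all $j$, and (5) gives $v^\top\Phi_iv\ge1-r\delta$ for all $i$. Since $1/x-1\le(1+\delta-x)/\kappa$ on the interval $[\kappa,1+\delta]$, we get
$$v^\top(\Phi_i^{-1}-I)v\le(r+1)\delta/\kappa .$$
Now apply (7) to $(v,-v,0,\dots,0)$, which imposes one more linear condition on $v$. Recalling that $\delta=\eta^2$, we find
$$v^\top M^{-1}v=O(\eta)\|v\|^2$$
on a subspace of codimension at most $r+1$.

Finally, require that $M^{-1/2}v$ is orthogonal to the $q$ eigenvectors of the $\Gamma_i$ whose eigenvalues exceed $T$. This leaves a subspace $W$ of codimension at most $r+1+q$ on which
$$v^\top\Sigma_iv\ \le\ T\,v^\top M^{-1}v\ =\ O(\eta)\|v\|^2\qquad\text{for all }i.$$

**Step 6: The limit.** Let $\eta\to0$ along a sequence for which $q$ is constant, the subspaces $W$ converge to some $W^*$, and the $\mu_i$ converge weakly to measures $\mu_i^*$ with means $a_i^*$. The limit tuple is admissible. The covariance of $\mu_i^*$ vanishes on $W^*$, so $\mu_i^*$ is supported on $a_i^*+(W^*)^\perp$.

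Since $\sum a_i^*=0$, the average of the $\mu_i^*$ is supported on a linear subspace $V$ with
$$\dim V\le(r-1)+(r+1+q)=2r+q.$$
Thus $(0,\int\psi\,d\nu)$ lies in the convex hull of the compact set $\{(y,\psi(y))\mid y\in A\cap V\}$. By Carathéodory's theorem in $V\times\mathbb R$, it is a convex combination of at most $2r+q+2$ points of that set. Together with (4) this is the assertion. ∎

For $k\ge2$ we abbreviate
$$p_k=\Bigl(\frac{e^6\log k}{k}\Bigr)^{k/2}=k^{-(1/2-o(1))k}.$$

**Corollary 2.3.** *If $D(\nu\|\gamma)\le\log(1/p_k)$ in Theorem 2.2, then $k$ points suffice. In particular, if $h$ is $k$-consistent, then $\int h\,d\nu\ge0$ for every centered $\nu$ with $D(\nu\|\gamma)\le\log(1/p_k)$.*

*Proof.* Put $L=\log(k/\log k)$. The hypothesis implies $0\le2J(\nu)\le k(L-6)$. So $r=\lceil k/\log k\rceil$ is at least $e^6$, and $2r+2\le3k/\log k$. Hence
$$(k-2r-2)(\log r-3)\ \ge\ k\Bigl(1-\frac3{\log k}\Bigr)(L-3)\ \ge\ k(L-6)\ \ge\ 2J(\nu),$$
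which gives $N\le k$. If $\int h\,d\nu<0$, then the choice $\psi=h$ produces at most $k$ halfspaces without a common point. ∎

*Remark 2.* Suppose that a Borel set $B\subset\mathbb S^{d-1}$ has its barycenter at the origin and $\sigma(B)\ge p_k$. Then the origin lies in the convex hull of $k$ points of $B$, whatever the dimension. To see this, condition $\gamma$ on $A=\{ty\mid t>0,\ y\in B\}$ and take $\psi=-1$.

### 2.3. A central point

Convex duality turns Corollary 2.3 into a statement about a single point.

**Lemma 2.4.** *Let $h$ be $k$-consistent, with $p_k<1$. For every $\eta>0$ there are $c\in\mathbb R^d$ and $s>0$ such that*
$$\int\exp\bigl(s\,(\langle c,y\rangle-h(y)-\eta)\bigr)\,d\gamma(y)\ \le\ p_k .$$

*Proof.* Choose $R$ with $|h(y)|\le R\|y\|$. For $v\in\mathbb R^d$ and $s\ge0$ consider the smooth function
$$\Lambda(v,s)=\log\int\exp\bigl(\langle v,y\rangle-s(h(y)+\eta)\bigr)\,d\gamma(y).$$
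Translating by $v$ and applying Jensen's inequality gives
$$\Lambda(v,s)\ge\tfrac12\|v\|^2-s\bigl(R\|v\|+R\sqrt d+\eta\bigr).$$

Suppose that $\Lambda>\log p_k$ everywhere. Then $\Lambda+s\eta/2$ has bounded sublevel sets, so it attains its minimum at some $(v,s)$. Let $\nu$ be the probability measure whose density with respect to $\gamma$ is proportional to the integrand there. The first order conditions say that $\nu$ is centered and that $\int h\,d\nu\le-\eta/2$, with equality if $s>0$. Consequently,
$$D(\nu\|\gamma)=-s\eta/2-\Lambda(v,s)<\log(1/p_k),$$
which contradicts Corollary 2.3.

So $\Lambda(v,s)\le\log p_k<0$ for some $(v,s)$. Here $s>0$, because $\Lambda(v,0)\ge0$. Take $c=v/s$. ∎

**Theorem 2.5.** *Let $h$ be a $k$-consistent offset function, where $k\ge2$. Then there is a point $c\in\mathbb R^d$ with*
$$\sigma\{y\mid c\notin H_y\}\ \le\ \Bigl(\frac{e^6\log k}{k}\Bigr)^{k/2}.$$

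*Proof.* Opposite halfspaces meet, so every point lies in $H_y$ or in $H_{-y}$. This settles the case $p_k\ge1/2$. Otherwise, Lemma 2.4 and Markov's inequality provide points $c_\eta$ with
$$\gamma\{y\mid\langle c_\eta,y\rangle>h(y)+\eta\}\le p_k<1/2 .$$
These points stay bounded as $\eta\to0$, since the left side tends to $1/2$ along any sequence with $\|c_\eta\|\to\infty$. Let $c$ be a limit point. Fatou's lemma gives $\gamma\{y\mid\langle c,y\rangle>h(y)\}\le p_k$. This set is a cone, so its Gaussian measure is the spherical measure in question. ∎

### 2.4. Random directions

The point from Theorem 2.5 is likely to lie in $Q_m(h)$ as long as $m$ is much smaller than $1/p_k$. If the point may depend on the sampled directions, we gain a factor of $d$.

We need the theorem of Kashin [14] and of Garnaev and Gluskin [8] in its usual probabilistic form. There are absolute constants $C_1,c_1>0$ with the following property. Let $m>d$, and let $y_1,\dots,y_m$ be independent standard Gaussian vectors in $\mathbb R^d$. Then, with probability at least $1-2e^{-c_1d}$,
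$$\|\lambda\|_2^2\ \le\ C_1\,\frac{\log(em/d)}{d}\,\|\lambda\|_1^2\qquad\text{for all }\lambda\in\mathbb R^m\text{ with }\sum\lambda_iy_i=0.\tag{8}$$

**Theorem 2.6.** *There is an absolute constant $C$ such that the following holds. If $h$ is a $k$-consistent offset function, $k\ge2$, and*
$$m\ \le\ d\,\Bigl(\frac{k}{C\log k}\Bigr)^{k/2},$$
*then $Q_m(h)$ is nonempty with probability at least $1-1/d$.*

*Proof.* If $m\le d$, the directions are almost surely linearly independent. If $k>d$, Helly's theorem applies. So assume $m>d\ge k$. Then $k>C\log k$, and by the choice of $C$ we may take $k$ and $d$ as large as we wish. We also take $C\ge4e^6$, so that $mp_k\le2^{-k}d$ and $p_k<1$.

By homogeneity we may replace the directions by standard Gaussian vectors $y_1,\dots,y_m$. Fix $\eta>0$, take $c$ and $s$ from Lemma 2.4, and put
$$z_i=s\,(\langle c,y_i\rangle-h(y_i)-\eta),\qquad Z=\sum_{i=1}^m(1+z_i)_+^2 .$$
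For all real $z$ we have $(1+z)_+^2\le2e^z$ and $(1+z)_+^4\le13e^z$. Therefore $\mathbb EZ\le2^{1-k}d$ and $\operatorname{Var}Z\le13\cdot2^{-k}d$. For large $k$, Chebyshev's inequality yields
$$\Pr\Bigl(Z>\frac d{C_1k^2}\Bigr)\ \le\ \frac{52\,C_1^2k^42^{-k}}{d}\ \le\ \frac1{2d}.$$
For large $d$ we also have $2e^{-c_1d}\le1/(2d)$. So, with probability at least $1-1/d$, both (8) and $Z\le d/(C_1k^2)$ hold.

In that event the system $\langle v,y_i\rangle\le h(y_i)+\eta$, for $i=1,\dots,m$, has a solution. Otherwise the Farkas lemma would give $\lambda\ge0$ with
$$\sum\lambda_i=1,\qquad\sum\lambda_iy_i=0,\qquad\sum\lambda_i(h(y_i)+\eta)<0 .$$
Then $\sum\lambda_iz_i>0$. Since $\log(em/d)\le k^2$, the Cauchy–Schwarz inequality and (8) would lead to
$$1<\Bigl(\sum\lambda_i(1+z_i)_+\Bigr)^2\le\|\lambda\|_2^2\,Z\le1 .$$

It remains to let $\eta\downarrow0$. A Farkas certificate for $\eta=0$ is also one for all small $\eta>0$. Hence the events that the relaxed system is unsolvable increase to the event $Q_m(h)=\emptyset$, which thus has probability at most $1/d$. ∎

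## 3. Trimming

Now we return to the offsets given by $\ell\text{-max}$. They already show that the exponents in Section 2 cannot be improved.

### 3.1. The simplex as a case study

Let $1\le k\le d$. Let $x_0,\dots,x_k$ be the vertices of a regular simplex with $\sum x_i=0$, and let $E$ be their $k$-dimensional linear span. Form $X$ by placing $t$ points on each open ray $\mathbb R_{>0}\,x_i$, so that $n=t(k+1)$.

**Proposition 3.1.** *For this set $X$ and $t<\ell\le n$, every point $v\in\mathbb R^d$ satisfies*
$$\sigma\{y\mid v\notin H_y\}\ \ge\ \varepsilon:=\tfrac12(4\pi ek)^{-k/2}.$$
*Moreover, there is an absolute constant $C'$ such that $\operatorname{RPD}_{m,\ell}(X)$ is empty with probability at least $1-2^{-d}$ if $m\ge d\,(C'k)^{k/2}$.*

*Proof.* Consider the cones
$$K_j=\{y\mid\langle x_i,y\rangle<0\text{ for all }i\ne j\}$$
and their union $K$. For $y\in K$ only $t$ points of $X$ have a nonnegative scalar product with $y$. So $h(y)<0$ on $K$.

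The closure of $K_j\cap E$ is the cone at a vertex of the regular simplex $\{y\in E\mid\langle x_i,y\rangle\le1\text{ for all }i\}$. A regular $k$-simplex with unit edges has volume $\sqrt{k+1}/(k!\,2^{k/2})$, and it lies in the unit ball around each of its vertices. That ball has volume at most $(2\pi e/k)^{k/2}$. Hence $\sigma(K_j)\ge2\varepsilon$.

Any $v$ can be written as $v=w-\sum\lambda_ix_i$, where $w\perp E$, all $\lambda_i\ge0$, and $\lambda_j=0$ for some $j$. If $y\in K_j$ and $\langle w,y\rangle\ge0$, then $\langle v,y\rangle\ge0$. The cone $K_j$ is invariant under the reflection in $E$. So the set
$$K(v)=\{y\in K\mid\langle v,y\rangle\ge0\}$$
has measure at least $\varepsilon$, and $v\notin H_y$ for all $y\in K(v)$.

The family of the sets $K(v)$ has VC-dimension at most $d$. By the $\varepsilon$-net theorem in the form of [2], a sample of size at least $(8d/\varepsilon)\log_2(13/\varepsilon)$ meets all of them with probability at least $1-2^{-d}$. In that event the descriptor is empty. For a suitable $C'$ this sample size is at most $d(C'k)^{k/2}$. ∎

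For $t=1$ and $\ell=2$ the offset function is $k$-consistent. So the best possible fraction in Theorem 2.5 is $k^{-(1/2+o(1))k}$, and the best possible number of directions in Theorem 2.6 is $d\cdot k^{(1/2+o(1))k}$, uniformly in $d\ge k$.

### 3.2. The threshold

Let $\tau(d,m)$ be the supremum of all $\tau\in(0,1]$ such that, for every finite nonempty $X\subset\mathbb R^d$, the descriptor $\operatorname{RPD}_{m,\lceil\tau|X|\rceil}(X)$ is nonempty with probability at least $1/2$.

**Corollary 3.2.** *As $m/d\to\infty$, uniformly in $d\ge2$,*
$$\tau(d,m)=(1+o(1))\,\max\Bigl\{\frac1{d+1},\ \frac{\log\log(m/d)}{2\log(m/d)}\Bigr\}.$$

*Proof.* Put $k_0=2\log(m/d)/\log\log(m/d)$. Fix $0<a<1$, and let $k_\pm=\lfloor(1\pm a)k_0\rfloor$. For $k=k_\pm$, both $\frac k2\log\frac{k}{C\log k}$ and $\frac k2\log(C'k)$ equal $(1\pm a+o(1))\log(m/d)$.

So, for large $m/d$, Theorem 2.6 applies with $k=k_+$. Together with Helly's theorem it gives
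$$\tau(d,m)\ge1/\min\{d+1,k_+\}.$$
Proposition 3.1 applies with $k=\min\{d,k_-\}$ and gives
$$\tau(d,m)\le1/\min\{d+1,k_-+1\}.$$
Now let $a\to0$. ∎

*Remark 3.* It is essential that $X$ is fixed before the directions are drawn. If the directions span positively, then almost surely some $y_0,\dots,y_d$ among them contain the origin in the interior of their convex hull. Choose $x_j$ with $\langle x_j,y_i\rangle=-1$ for all $i\ne j$. For these $d+1$ points and $\ell=2$, the offsets in the directions $y_0,\dots,y_d$ all equal $-1$, and the descriptor is empty. Thus the fraction $1/(d+1)$ cannot be improved for data which depend on the directions.

## 4. Conclusion and Outlook

Until the classical bound takes over, the amount of trimming which a descriptor tolerates is governed by the number of directions per dimension. It decreases only logarithmically in that ratio. For other ways of placing the cuts, such as the weighted variants proposed in [12], Theorem 2.6 reduces nonemptiness to a condition on a few halfspaces at a time.

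Our bounds are asymptotic. The inequality $p_k<1$ requires $k$ to be in the thousands, so we make no claim about the parameters $d=20$ and $m=640$ used in the experiments of [12]. There is also a gap of $(O(\log k))^{k/2}$ between Theorem 2.5 and Proposition 3.1. It does not affect Corollary 3.2, but it leaves open whether the regular simplex is exactly extremal. Finally, the proof of Theorem 2.2 relies on compactness, and we do not know whether the few points it provides can be found efficiently.
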